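# NEWTON'S METHOD IS UNDECIDABLE JUST BEYOND SMALE'S HYPOTHESIS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The condition $\alpha\le\alpha_0=(13-3\sqrt{17})/4$ makes a point an approximate zero, and the condition $\alpha\le\alpha_1=3-2\sqrt2$ makes Newton's method converge. We prove that, for real polynomial systems and starting points with rational data, each constant marks exactly where the corresponding question becomes algorithmically undecidable. For every $a>\alpha_0$, no algorithm recognizes the approximate zeros among the points with $\alpha<a$ (in the $\ell^1$ norm, with a number of variables depending on $a$). For every $a>\alpha_1$, convergence from points with $\alpha<a$ is undecidable for one fixed system in two variables (in the Euclidean norm). With no bound on $\alpha$, convergence is undecidable even for the gradient of one strongly convex polynomial in two variables.

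**Key Words:** Newton's method, Smale's hypothesis, approximate zero, undecidability, strongly convex polynomial

## 1. Introduction

A starting point for Newton's method can be good in two senses. Its iterates may converge to a solution, or they may do so at the quadratic speed prescribed by Smale [12], in which case the point is an *approximate zero*. Da Cruz Neto and Ferreira [4] single out the recognition of good starting points as the central question of the subject. Data at one point give sufficient conditions: $\alpha\le\alpha_1$ for the first sense and $\alpha\le\alpha_0$ for the second, see [11], [13]. The convergence is $Q$-quadratic for $\alpha\le\alpha_0$ by [4], and for $\alpha<\alpha_1$ by [6].

These constants are known to be optimal for tests that look only at $\alpha$. This leaves room for a finer test which inspects the whole system and settles every case, at least when $\alpha$ is slightly larger. Our purpose is to show that there is no such test. For approximate zeros we prove this in the $\ell^1$ norm and in many variables, although the iterates concerned converge $Q$-quadratically to nonsingular zeros (Theorem 3). For convergence we prove it in the Euclidean plane (Theorem 5). On the way we construct a strongly convex polynomial in two variables for which convergence of Newton's method, with no bound on $\alpha$, is undecidable (Theorem 4).

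The closest earlier result is that the set of convergent starting points can be undecidable for machines with exact real inputs, see Blum et al. [3]. That obstruction is topological and says nothing about rational inputs. Turing machines have been simulated by planar piecewise affine maps [8], by transcendental analytic maps [9], and recently by polynomial maps in several variables [14]. Graça and Zhong [7] found an analytic map of $\mathbb R^3$ with a non-computable basin. None of these simulations concerns Newton's method.

We borrow three ideas: Minsky's coding of counters by prime powers [10], computation along connections between saddles (see [1] for finite-state versions), and the splitting of Newton's iteration by Strahler number from Esparza et al. [5], which underlies system (9).

## 2. Auxiliary Results

Let $f:\mathbb R^m\to\mathbb R^m$ be a polynomial map, and fix a norm on $\mathbb R^m$. A polynomial or a point is called *rational* if its coefficients or coordinates are rational. The Newton sequence is $x_{k+1}=\mathcal N_f(x_k)$, where $\mathcal N_f(x)=x-Df(x)^{-1}f(x)$. Put

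$$\beta(f,x)=\|Df(x)^{-1}f(x)\|,\qquad \gamma(f,x)=\sup_{j\ge2}\left\|\frac{Df(x)^{-1}D^jf(x)}{j!}\right\|^{1/(j-1)},$$

and $\alpha(f,x)=\beta(f,x)\gamma(f,x)$. The point $x_0$ is an *approximate zero* if its Newton sequence is well defined and

$$\|x_{k+1}-x_k\|\le 2^{1-2^k}\|x_1-x_0\|\qquad\text{for all }k\ge0. \tag{1}$$

**Theorem 1.** *If $\alpha(f,x_0)\le\alpha_0$, then $x_0$ is an approximate zero. If $\alpha(f,x_0)\le\alpha_1$, the Newton sequence is well defined and converges to a zero of $f$. If $\alpha(f,x_0)<\alpha_1$, this zero is nonsingular and the convergence is $Q$-quadratic.*

**Proof.** See [11], [13] and [6]. $\square$

Fix a recursively enumerable, undecidable set $\mathcal H\subset\mathbb N$. By [10], there is a machine with finitely many counters which, started with $n$ in the first counter and $0$ in the others, stops if and only if $n\in\mathcal H$. Store the counters as the exponents of distinct primes in one integer $N$, so that initially $N=2^n$. The machine has states $1,\dots,S$ and a stop state, and it starts in state $1$. The instruction of each state has the form

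$$\text{write } N=d\,l+i,\quad 0\le i<d;\qquad\text{replace } N \text{ by } e\,l+b_i;\qquad\text{go to state } s_i. \tag{2}$$

Here $d,e\ge1$ and $b_i\ge0$ are integers. Indeed, for the counter of a prime $p$, an increment has $(d,e,b_i)=(1,p,0)$, a zero test has $(p,p,i)$, and a decrement has $(p,1,0)$. Taking two copies of every state, we may assume that each state is labelled even or odd, that every instruction changes the label, and that state $1$ is even.

We now draw the machine in a plane with coordinates $(\xi,\eta)$. Let $\omega$ be $3$ or $\pi$, and let $L=3(4S+6)$. The *grid lines* are $\eta=0$, $\eta=\omega$ and $\xi=4s$ for $1\le s\le S$. For an even state put $(\eta^{\rm in},\eta^{\rm out})=(\eta,\omega-\eta)$. For an odd state exchange these two functions. Each state $s$ has two *nodes*, and each node is the origin of local coordinates $(u,v)$.

- The first node has $(u,v)=(\xi-4s,\eta^{\rm in})$. It carries the instruction $d=e=1$, $b_0=0$, and its successor is the second node.
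- The second node has $(u,v)=(\eta^{\rm out},\xi-4s)$. It carries the instruction of $s$, and its successors are the first nodes of the states $s_i$.

A stop state has only a first node, with $(u,v)=(\xi+L+1,\eta^{\rm in})$ and no instruction. In all cases, the coordinates $(u',v')$ of a successor satisfy $v'=u$ as functions on the plane.

To each node with an instruction we attach a *central box* and $d$ *exit boxes*, and we define a map $\Gamma$ on them:

$$\begin{aligned}
&|u|\le\tfrac54,\ \ |v|\le\tfrac54\,2^{-d}: &&\Gamma(u,v)=(2^{-e}u,\ 2^dv);\\
&|u|\le\tfrac54,\ \ \tfrac45\le 2^{i}v\le\tfrac54\quad(0\le i<d): &&\Gamma(u,v)=(1,\ 2^{-b_i}u).
\end{aligned} \tag{3}$$

In the second line the image is written in the coordinates of the $i$-th successor. The boxes are pairwise disjoint and lie in the disc of radius $L/3$. On each box, $\Gamma$ has the form $(\Gamma_1(\xi),\Gamma_2(\eta))$ with $\Gamma_1,\Gamma_2$ affine, and it preserves every grid line that meets the box.

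Let $\delta=10^{-3}2^{-E}$, where $E$ is the largest of all the $e$ and $b_i$. A $C^2$ map $G$ on the union of the boxes is a *simulator* if:

1. in each box, $G$ maps the points of every grid line into that line;
2. $DG=D\Gamma$ at the centre of each central box;
3. the partial derivatives of order at most $2$ of the components of $G-\Gamma$ are smaller than $\delta$ in absolute value.

The integer $N$ at a node is represented by the *cell*

$$|\log u|\le 10^{-2},\qquad |\log(2^Nv)|\le10^{-1}.$$

Let $C_n$ be the cell of $N=2^n$ at the first node of state $1$.

**Lemma 1.** *Let $G_0,G_1,\dots$ be simulators, $z_0\in C_n$ and $z_{k+1}=G_k(z_k)$. If $n\notin\mathcal H$, all the $z_k$ lie in the boxes. If $n\in\mathcal H$, they lie in the boxes until one of them satisfies $|\xi+L|<1$.*

**Proof.** On a central box, conditions 1–3 and the mean value theorem give

$$G(u,v)=\big(2^{-e}u(1+\epsilon_1),\ 2^dv(1+\epsilon_2)\big),\qquad |\epsilon_1|,|\epsilon_2|\le10^{-3}(|u|+|v|). \tag{4}$$

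On an exit box they give

$$G(u,v)=\big(1+\epsilon_1,\ 2^{-b_i}u(1+\epsilon_2)\big),\qquad|\epsilon_1|,|\epsilon_2|\le10^{-3}. \tag{5}$$

Let $(u_0,v_0)$ lie in the cell of $N=dl+i$. We claim that, for $0\le k\le l$,

$$|\log(2^{ek}u_k/u_0)|\le10^{-2},\qquad|\log(2^{-dk}v_k/v_0)|\le10^{-2}.$$

Suppose that this holds up to some $k<l$. Then the points of index $0,\dots,k$ lie in the central box, and summing two geometric series gives $\sum_{j\le k}(u_j+v_j)<4$. By (4), both logarithms at index $k+1$ are at most $8\cdot10^{-3}$ in absolute value. This proves the claim.

At $k=l$ we have $|\log(2^iv_l)|\le0.11$ and $|\log(2^{el}u_l)|\le0.02$, so the point lies in the $i$-th exit box. By (5), the next point lies in the cell of $el+b_i$ at the $i$-th successor. Thus the orbit follows (2). Finally, every cell of a stop state lies in $|\xi+L|<1$. $\square$

For a homogeneous quadratic map $Q$ we also write $Q(\cdot,\cdot)$ for the associated symmetric bilinear map. In the $\ell^1$ norm, the norm of a multilinear map is the largest norm of its values on tuples of basis vectors.

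**Lemma 2.** *Let $\varepsilon>0$ and use the $\ell^1$ norm. There are a rational homogeneous quadratic map $Q(s,Z)=(s^2,\ast)$ with $\|Q(\cdot,\cdot)\|\le1$, and rational vectors $Z_0=Z_0(n)$, computable from $n$, with $\|Z_0\|\le\varepsilon$ and the following property. The orbit $(1,Z_{k+1})=Q(1,Z_k)$ satisfies $\sup_k\|Z_k\|\le\varepsilon$ if $n\notin\mathcal H$, and is unbounded if $n\in\mathcal H$.*

**Proof.** Take $\omega=3$ and $\Pi(\xi)=\prod_s(\xi-4s)$. The functions $(\Gamma_1-\xi)/\Pi$ and $(\Gamma_2-\eta)/(\eta(\eta-3))$ are smooth on the boxes and take rational values at the centres of the central boxes. Approximate them in $C^2$ by rational polynomials $A_1,A_2$ with the same values at those centres. Put

$$P(\xi,\eta)=\Big(\xi+\Pi A_1+\Pi^2\Big(\frac{\xi^2+\eta^2}{(2L/3)^2}\Big)^{j},\ \ \eta+\eta(\eta-3)A_2\Big).$$

For good approximations and large $j$, the map $P$ is a simulator, and its first component is at least $2|\xi|$ wherever $|\xi|\ge L-1$. By Lemma 1, the orbit of $(5,2^{-2^n})$ stays in the boxes if $n\notin\mathcal H$, and is unbounded otherwise. Translate the fixed point $(4,0)$ to the origin, so that $P(0)=0$.

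Next we lower the degree. Let $D=\deg P$, and take blocks of variables $W_1,\dots,W_D$, where $W_j$ has one entry for each monomial in two variables of degree $1,\dots,j$. Each monomial of $W_{j+1}$ is a monomial of $W_j$ or a product of two of them, and $P$ is linear in the monomials of $W_D$. These rules define a map $R$ of degree at most two, with $R(0)=0$, which passes from $W_j$ to $W_{j+1}$ and from $W_D$ to $W_1$. Let $w$ have the translated starting point in $W_1$ and zeros elsewhere. Then $D$ steps of $R$ perform one step of $P$. So the $R$-orbit of $w$ is bounded independently of $n$ if $n\notin\mathcal H$, and is unbounded otherwise.

Finally we lower the norm. Let $Z=(Y_0,\dots,Y_\ell)$ consist of $\ell+1$ copies of the variables of $R$, and put

$$Q(s,Z)=\big(s^2,\ \ 2^{-\ell}\kappa s^2R(Y_\ell/(\kappa s)),\ \ 2sY_0,\ \dots,\ 2sY_{\ell-1}\big),\qquad Z_0=(0,\dots,0,\kappa w).$$

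At each time at most one block $Y_j$ is nonzero, and $\ell+1$ steps replace $\kappa w$ by $\kappa R(w)$. A small rational $\kappa>0$, independent of $\ell$, gives the required bounds by $\varepsilon$. The values of $Q(\cdot,\cdot)$ on pairs of basis vectors are unit vectors or zero, except for those involving $Y_\ell$, which are $O(2^{-\ell})$. It remains to take $\ell$ large. $\square$

## 3. Undecidability of Approximate Zeros

In this section we turn $Q$ into a Newton iteration, and then bring $\alpha$ down towards $\alpha_0$. For $X=(X',X'')$ put

$$B(X)=\big(Q(X''),Q(X')\big),$$

so that $\|B(\cdot,\cdot)\|\le1$ in the $\ell^1$ norm. Let $c>0$. For the system $X-cB(X)$, the Newton iterate $X^+$ of $X$ solves

$$X^+-c\,DB(X)X^+=-cB(X).$$

If one of the two halves of $X$ is zero, the matrix of this equation is block triangular with identity diagonal, and the solution is $X^+=-cB(X)$. Hence the Newton sequence from $X_0=\big((\lambda/c)(1,Z_0),\,0\big)$ is

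$$X_k=\pm\frac{\lambda^{2^k}}{c}\,(1,Z_k),\quad\text{placed alternately in the two halves.} \tag{6}$$

**Theorem 2.** *There is a rational system of degree two for which the set of rational approximate zeros, in the Euclidean norm, is undecidable.*

**Proof.** Take $\varepsilon=1/20$, $c=1$ and $\lambda=1/2$. By (6), the right side of (1) is at least $2^{-2^k}\sqrt{5/4}$. If $n\notin\mathcal H$ and $k\ge1$, the left side is at most $2^{-2^k}\cdot1.05\sqrt{17/16}$, which is smaller. If $n\in\mathcal H$, the $Z_k$ are unbounded and (1) fails. $\square$

The next lemma measures the room left in (1) by the extremal function of Smale's theory.

**Lemma 3.** *Let $\varepsilon>0$. There are a rational $\beta\in(0,\alpha_0)$ and integers $D,K\ge2$ with the following property. Let $t_k$ be the Newton sequence from $t_0=0$ of*

$$h(t)=\beta-t+t^2+\dots+t^D,$$

*and put $\Delta_k=t_{k+1}-t_k$ and $c=-h''(t_K)/(2h'(t_K))$. Then*

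$$2^{-2^K}<\varepsilon,\qquad|2^{2^K}c\,\Delta_K-1|<\varepsilon,\qquad 2\beta c>1.8. \tag{7}$$

**Proof.** First let $\beta=\alpha_0$ and $D=\infty$. Then $h=2(t-\tau_1)(t-\tau_2)/(1-t)$, with $\tau_1=(5-\sqrt{17})/4$ and $\tau_2=(7-\sqrt{17})/8$. A direct computation shows that

$$\varphi(t)=\frac{1-\tau_2}{1-\tau_1}\cdot\frac{\tau_1-t}{\tau_2-t}$$

satisfies $\varphi\circ\mathcal N_h=\varphi^2$ and $\varphi(0)=1/2$. Thus $\varphi(t_k)=2^{-2^k}$, and $\Delta_k\sim\tau_1-t_k\sim2^{-2^k}/M$, where

$$M=|\varphi'(\tau_1)|=-\frac{h''(\tau_1)}{2h'(\tau_1)}=5.84\ldots$$

This is the $Q$-quadratic constant of [4] for $\alpha=\alpha_0$ and $\gamma=1$. Since $2\alpha_0M=1.84\ldots$, the inequalities (7) hold for large $K$. With $K$ fixed, they persist for $\beta$ close to $\alpha_0$ and large finite $D$. $\square$

**Theorem 3.** *Let $a>\alpha_0$ and use the $\ell^1$ norm. From $n$ one can compute a rational polynomial system $f$ and a rational point $x_0$ such that $\alpha(f,x_0)<\min(a,\alpha_1)$, and $x_0$ is an approximate zero if and only if $n\notin\mathcal H$. The number of variables and the degree depend only on $a$.*

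*In particular, no algorithm decides whether $x_0$ is an approximate zero under the promise $\alpha(f,x_0)<a$.*

**Proof.** Apply Lemmas 2 and 3 with a small $\varepsilon<1/10$. Below, the constants in $O(\varepsilon)$ are absolute. Put

$$X_0=\Big(\frac{2^{-2^K}}c(1,Z_0),\ 0\Big),\qquad V=-\frac{X_0-cB(X_0)}{\Delta_K}.$$

By (7), $c>5$, $\|X_0\|\le\varepsilon$ and $\|V\|\le1+O(\varepsilon)$. Introduce variables $y_1,\dots,y_K$, and set $\sigma_0=0$, $\sigma_k=y_1+\dots+y_k$ and

$$\rho_0=\beta,\qquad \rho_k=h(\sigma_k)-h(\sigma_{k-1})-h'(\sigma_{k-1})y_k. \tag{8}$$

For $k\ge1$, the polynomial $\rho_k$ has nonnegative coefficients and is divisible by $y_k^2$. The system $f=(f_1,\dots,f_K,f_X)$ in the variables $(y,X)$ is

$$\begin{aligned}
f_k&=\rho_{k-1}+h'(\sigma_{k-1})\,y_k,\qquad 1\le k\le K,\\
f_X&=\rho_KV+h'(\sigma_K)(X-X_0)+\tfrac12h''(\sigma_K)\big(B(X)-B(X_0)\big).
\end{aligned} \tag{9}$$

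The starting point is $x_0=(0,X_0)$.

*The value of $\alpha$.* The derivative $Df(x_0)$ is block diagonal, with blocks $-I$ and $-I+DB(X_0)$. Hence $\|Df(x_0)^{-1}\|\le1+O(\varepsilon)$ and $\beta(f,x_0)=\beta$. Consider a partial derivative of $f$ of order $j\ge2$ at $x_0$.

- Suppose that it involves only the variables $y$. By (8), $f_1+\dots+f_K+\rho_K=h(\sigma_K)$, and each summand has nonnegative coefficients in degrees at least $2$. So its norm is at most $j!\max(1,\|V\|)$.
- Suppose that it involves exactly one $X$-direction $\mathbf e$. Then it equals $h^{(j)}(0)\mathbf e+h^{(j+1)}(0)B(X_0,\mathbf e)$, of norm at most $j!\,(1+(j+1)\varepsilon)$.
- Suppose that it involves two $X$-directions $\mathbf e,\mathbf e'$. Then it equals $h^{(j)}(0)B(\mathbf e,\mathbf e')$, of norm at most $j!$.

All other partial derivatives vanish. Therefore $\gamma(f,x_0)\le1+O(\varepsilon)$, and $\alpha(f,x_0)<\min(a,\alpha_1)$ for small $\varepsilon$. By Theorem 1, the Newton sequence is well defined.

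*The first $K$ steps.* We claim that

$$x_k=(\Delta_0,\dots,\Delta_{k-1},0,\dots,0,X_0),\qquad0\le k\le K. \tag{10}$$

At the point (10) we have $\sigma_j=t_j$ and $\rho_j=h(t_j)$ for $j\le k$. So $f_1,\dots,f_k$ vanish there. Let $k<K$. These $k$ components do not depend on $y_{k+1}$. The component $f_{k+1}$ has value $h(t_k)$ and $y_{k+1}$-derivative $h'(t_k)$. The remaining components vanish together with their $y_{k+1}$-derivatives, because $y_j^2$ divides $\rho_j$. Hence the Newton equation is solved by adding $\Delta_k$ to $y_{k+1}$, which proves (10).

Since $\alpha(h,0)=\beta<\alpha_0$, Theorem 1 applied to $h$ shows that (1) holds for $k<K$.

*The later steps.* From $x_K$ on, the variables $y$ are at a zero of $f_1,\dots,f_K$ and no longer move. For these values of $y$, the choice of $V$ gives $f_X=h'(t_K)(X-cB(X))$. So (6) applies with $\lambda=2^{-2^K}$. For $k=K+j$, inequality (1) therefore reads

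$$1+\|Z_j\|+2^{-2^k}(1+\|Z_{j+1}\|)\le2\beta c.$$

If $n\notin\mathcal H$, the left side is at most $(1+\varepsilon)^2<1.8$, and the inequality holds by (7). If $n\in\mathcal H$, the left side is unbounded. $\square$

## 4. Undecidability of Convergence

From now on we work in the Euclidean plane, with polar coordinates $(r,\theta)$, and $\omega=\pi$. We first treat strongly convex polynomials, and then deduce the result on $\alpha_1$. For a function $p$ with positive definite Hessian put

$$G_p(z)=-\mathcal N_{\nabla p}(z)=\nabla^2p(z)^{-1}\nabla p(z)-z.$$

If $p$ is even, then $\mathcal N_{\nabla p}^k=(-1)^kG_p^k$. In the orthonormal polar frame,

$$\nabla p=\begin{pmatrix}p_r\\ p_\theta/r\end{pmatrix},\qquad
\nabla^2p=\begin{pmatrix}p_{rr}&p_{r\theta}/r-p_\theta/r^2\\ p_{r\theta}/r-p_\theta/r^2&p_{\theta\theta}/r^2+p_r/r\end{pmatrix}. \tag{11}$$

The horizontal grid lines will be axes of symmetry of $p$. The vertical ones will be circles, made invariant by the following identity.

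**Lemma 4.** *Let $p$ be smooth with positive definite Hessian. Suppose that, on the circle $r=R$,*

$$p=\text{const},\qquad p_r=q^2,\qquad p_{rr}=\frac{q^2+12q_\theta^2}{2R}, \tag{12}$$

*where $q=q(\theta)>0$. Then $G_p$ maps this circle into itself. A point where the circle meets an axis of reflection symmetry of $p$ through the origin is fixed by $G_p$. There $DG_p$ is diagonal, with radial and angular entries*

$$-4R^2p_{rrr}/q^2\qquad\text{and}\qquad1-4q_{\theta\theta}/q. \tag{13}$$

**Proof.** Put $T=-2q_\theta/q$. By (11) and (12), on the circle

$$\nabla p=q^2\begin{pmatrix}1\\0\end{pmatrix},\qquad\nabla^2p=\frac{q^2}R\begin{pmatrix}(1+3T^2)/2&-T\\-T&1\end{pmatrix}.$$

Hence $(\nabla^2p)^{-1}\nabla p=2R\,(1,T)/(1+T^2)$, and $G_p$ sends $(R,\theta)$ to $(R,\theta+2\arctan T)$. On an axis of symmetry $q_\theta=0$, which gives the fixed point and the angular entry. The axis is invariant, and on it $G_p$ is $r\mapsto p_r/p_{rr}-r$. The derivative of this map is $-p_rp_{rrr}/p_{rr}^2$, which gives the radial entry. $\square$

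We shall perturb the radial polynomial

$$p_0=\frac{45}{16}\Big(\frac{r^2}2-\frac{r^4}{10}+\frac{r^6}{54}\Big).$$

It satisfies $\nabla^2p_0\ge0.99\,I$ and

$$2rp_0''-p_0'=\tfrac{45}{16}\,r(1-r^2)^2,\qquad p_0'(1)=2,\quad p_0''(1)=1,\quad p_0'''(1)=-\tfrac12. \tag{14}$$

In particular, $|G_{p_0}(z)|<|z|$ for $0<|z|<1$.

For a large even integer $\nu$, put $\varepsilon=1/\nu$ and use the coordinates

$$r=1+\varepsilon\xi,\qquad\theta=\varepsilon\eta. \tag{15}$$

The grid lines become the circles $r=R_s:=1+4s\varepsilon$ and the axes $\theta=0$ and $\theta=\pi/\nu$. Call a function *symmetric* if it is invariant under the reflections in these two axes. Symmetric functions are even, and the symmetric polynomials are the polynomials in $r^2$ and $r^\nu\cos\nu\theta$.

**Lemma 5.** *For every large even $\nu$ there is a smooth symmetric function $\tilde p$ such that:*

*(a) $\nabla^2\tilde p\ge I/2$ everywhere, and $\tilde p=p_0$ on the unit disc;*

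*(b) $G_{\tilde p}$ is a simulator in the coordinates (15);*

*(c) on each circle $r=R_s$, the derivatives $\partial_r^j\tilde p$, $0\le j\le3$, are rational polynomials in $\cos\nu\theta$.*

**Proof.** *The limit map.* We look for $\tilde p=p_0+\varepsilon^3\Phi_\nu(\xi,\eta)$. Here $\Phi_\nu$ is smooth, even and $2\pi$-periodic in $\eta$, and supported in $2\le\xi\le4S+2$, and $\Phi_\nu\to\Phi$ in $C^4$ as $\nu\to\infty$. By (11), the Hessian changes by $O(\varepsilon)$, so (a) holds. By (11) and (14), for bounded $\xi$,

$$(\nabla^2\tilde p)^{-1}\nabla\tilde p=\big(2r-2\varepsilon\,\partial_\xi^2\Phi_\nu,\ -\varepsilon\,\partial_\xi\partial_\eta\Phi_\nu\big)+O(\varepsilon^2).$$

The remainder is $\varepsilon^2$ times a smooth function of $\varepsilon$, $\xi$ and the derivatives of $\Phi_\nu$ of order at most two. So, in the coordinates (15), $G_{\tilde p}$ converges in $C^2$ on the boxes to

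$$(\xi,\eta)\mapsto(\xi-2\Psi_\xi,\ \eta-\Psi_\eta),\qquad\Psi=\Phi_\xi. \tag{16}$$

*Choice of $\Phi$.* On each box, $\Gamma$ has the form (16) with $\Psi$ the sum of a polynomial in $\xi$ and a polynomial in $\eta$, both of degree at most two. This sum is even about every grid line that meets the box. Multiply it by a cutoff $\chi_1(\xi)\chi_2(\eta)$ equal to $1$ near the box. Choose the supports pairwise disjoint, each meeting only the grid lines that meet its box. Add these functions, restrict the sum to $0\le\eta\le\pi$, and extend it evenly and periodically in $\eta$. The result $\Psi_0$ is smooth, and $\partial_\xi\Psi_0=0$ on every line $\xi=4s$.

Let $\chi$ be a cutoff equal to $1$ on $[-3/2,3/2]$ and supported in $(-2,2)$. Put

$$\Phi(\xi,\eta)=\sum_s\chi(\xi-4s)\int_{4s}^\xi\Psi_0(t,\eta)\,dt.$$

Then (16) equals $\Gamma$ on the boxes, and $\Phi=\Phi_{\xi\xi}=0$ on every line $\xi=4s$.

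*Exact conditions.* For each $s$, choose rational polynomials $q$ and $U$ in $\cos\eta$, depending on $\nu$, such that

$$q=\sqrt{p_0'(R_s)}+\frac{\varepsilon^2}{2\sqrt2}\Psi(4s,\eta)+o(\varepsilon^2),\qquad U=p_0'''(R_s)+\Psi_{\xi\xi}(4s,\eta)+o(1). \tag{17}$$

The errors are measured in $C^5$ with respect to $\eta$. At the nodes $(4s,0)$ and $(4s,\pi)$, the diagonal entries of $D\Gamma$ are the rational numbers $\mu_1=1-2\Psi_{\xi\xi}$ and $\mu_2=1-\Psi_{\eta\eta}$. In view of (13), we require at both nodes

$$4\nu^2q_{\eta\eta}=(1-\mu_2)q,\qquad4R_s^2U=-\mu_1q^2. \tag{18}$$

By (14) and (17), these equations hold up to $o(1)$. Add $\varepsilon^2(a_1\cos\eta+a_2\cos2\eta)$ to $q$. The first equation at the two nodes becomes a rational linear system for $a_1,a_2$, whose matrix tends to an invertible one. Its solution is rational and tends to $0$. Then add $a_3+a_4\cos\eta$ to $U$ to satisfy the second equation in the same way. Now both (17) and (18) hold.

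By (14) and (17),

$$q^2=p_0'(R_s)+\varepsilon^2\Psi(4s,\eta)+o(\varepsilon^2),\qquad\frac{q^2+12\nu^2q_\eta^2}{2R_s}=p_0''(R_s)+O(\varepsilon^2).$$

Consequently there are even periodic functions $a_{s,j}(\eta)$, tending to $0$ in $C^4$, such that

$$\Phi_\nu=\Phi+\sum_s\chi(\xi-4s)\sum_{j=1}^3a_{s,j}(\eta)(\xi-4s)^j$$

makes $\tilde p$ satisfy (12) and $\tilde p_{rrr}=U$ on each circle, with the constant $p_0(R_s)$. This gives (c). Symmetry, Lemma 4 and (18) give conditions 1 and 2 for a simulator. The convergence to (16) gives condition 3. $\square$

**Theorem 4.** *There are a rational polynomial $p$ in two variables, with $\nabla^2p\ge I/4$ on $\mathbb R^2$ and minimizer $0$, and positive rational numbers $A,A'$, with the following property. Newton's method for $\nabla p=0$, started at*

$$z_n=(A,\ A'\,2^{-2^n}),$$

*converges to $0$ if $n\in\mathcal H$, and does not converge if $n\notin\mathcal H$. The same holds for every starting point in a rational square $S_n\subset[-2,2]^2$, centred at $z_n$ and computable from $n$.*

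**Proof.** Fix $\nu>\max(100,2L+2)$ for which Lemma 5 holds. Then all $R_s<3/2$. Put $\Lambda=\prod_s(r^2-R_s^2)$.

By (c), there is a symmetric rational polynomial $p_1$ whose radial derivatives of order at most $3$ agree with those of $\tilde p$ on all the circles. Indeed, write $p_1=\sum_jc_j(r^2)\,(r^\nu\cos\nu\theta)^j$ and find each $c_j$ by Hermite interpolation at the rational points $R_s^2$. Then $\tilde p=p_1+\Lambda^4g$ with $g$ smooth and symmetric.

Approximate $g$ in $C^4$ on $r\le3$ by a polynomial. Averaging over the symmetries and rounding the coefficients, we obtain a symmetric rational approximation $g_1$. Put

$$p_2=p_1+\Lambda^4g_1,\qquad p=p_2+\Lambda^4(r^2/8)^j.$$

We may assume that $\nabla^2p_2\ge I/3$ on $r\le3$. Consider the added term as $j\to\infty$.

- On $r\le2$ it tends to $0$ in $C^4$.
- On $r\ge2$ its Hessian is positive semidefinite, since it is a product of positive, increasing, convex functions of $r$.
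- On $r\ge3$ its Hessian is at least $(j/4)(r^2/8)^{j-1}I$. For large $j$ this exceeds $(1+\|\nabla^2p_2\|)I$ throughout $r\ge3$.

So $\nabla^2p\ge I/4$ everywhere, and $p$ is as close to $\tilde p$ as we wish in $C^4$ on $r\le2$. Also, $p$ is symmetric and has the same derivatives of order at most $3$ as $\tilde p$ on the circles. Hence $G_p$ is a simulator.

On the disc $r\le1-\varepsilon$ we have $|G_{p_0}(z)|\le\kappa|z|$ for some $\kappa<1$. There $G_p$ is $C^1$-close to $G_{p_0}$, and it fixes $0$. So it satisfies such an inequality too, and this disc lies in the basin of $0$.

Now apply Lemma 1 to a point of $C_n$. If $n\in\mathcal H$, its $G_p$-orbit enters the disc $r\le1-\varepsilon$, and the Newton sequence converges to $0$. If $n\notin\mathcal H$, the Newton sequence stays away from $0$. It cannot converge, because $0$ is the only fixed point of the continuous map $\mathcal N_{\nabla p}$.

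Finally, take $A=1+5\varepsilon$ and $A'=\varepsilon A$. By (15), $z_n$ is an interior point of $C_n$, and a square $S_n\subset C_n$ around it can be computed. $\square$

We now attach this construction to a point with $\alpha$ slightly above $\alpha_1$.

**Lemma 6.** *Let $a>\alpha_1$ and $T\ge1$, and put $t^*=1-1/\sqrt2$. There are $\beta\in(\alpha_1,a)$ and $K$ such that the Newton sequence of $h(t)=\beta-t+t^2/(1-t)$ from $t_0=0$ satisfies $t_0<\dots<t_K<t^*$ and $t_{K+1}=T$.*

**Proof.** On $[0,t^*)$ we have $-1\le h'<0$. Moreover $h'(t^*)=0$ and $h(t^*)=\beta-\alpha_1$. For $\beta=\alpha_1$, convexity keeps all the $t_k$ below $t^*$. For a fixed $\beta_1\in(\alpha_1,a)$, every step from a point of $[0,t^*)$ has length at least $\beta_1-\alpha_1$, so $t_J\ge t^*$ for some $J$.

Let $\beta_2$ be the least $\beta\in[\alpha_1,\beta_1]$ for which $t_0,\dots,t_J$ are not all below $t^*$. Then $\beta_2>\alpha_1$. Let $K$ be the first index with $t_K(\beta_2)\ge t^*$. By continuity, $t_K(\beta_2)=t^*$. On $[\alpha_1,\beta_2)$ the function $t_{K+1}(\beta)$ is continuous, starts below $t^*$, and tends to $+\infty$. So it takes the value $T$. $\square$

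**Theorem 5.** *Let $a>\alpha_1$ and use the Euclidean norm. There are a rational polynomial map $f:\mathbb R^2\to\mathbb R^2$ and a disc $\Omega$ on which $\alpha(f,\cdot)<a$, such that no algorithm decides whether the Newton sequence from a given rational point of $\Omega$ converges.*

**Proof.** Keep the notation of Theorem 4, and let $z_\infty=(A,0)$. Let $W$ be the rational polynomial $(\Lambda\,r^\nu\sin\nu\theta)^3$. Choose a point $x^*$ with first coordinate $4$ and $W(x^*)\ne0$. Choose $\rho\in(0,1)$ such that $W$ has no zero in the complex ball of radius $\rho$ about $x^*$.

Take orthogonal coordinates $(t,y)$ centred at $x^*$, with unit of length $\rho$, in which $z_\infty=(T,0)$ and $T\ge1$. This change of coordinates does not affect $\alpha$. Take $h$ and $K$ from Lemma 6, and for a small $\epsilon>0$ put

$$F(t,y)=\big(h(t),\ (1+\epsilon t)y\big).$$

The map $\mathcal N_F^{K+1}$ sends $x^*$ to $z_\infty$. At $(t_k,0)$, $k\le K$, the derivative of $\mathcal N_F$ is diagonal, with the nonzero entries $hh''/h'^2$ and $-\epsilon(t_{k+1}-t_k)/(1+\epsilon t_k)$. So $\mathcal N_F^{K+1}$ is a local diffeomorphism at $x^*$.

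*Gluing.* The map $(F-\nabla p)/W$ is holomorphic on the complex unit ball in $(t,y)$. Let $J$ be a Taylor polynomial that approximates it uniformly on the ball of radius $1-\epsilon$. By Runge's theorem, there is a real polynomial $E$ in the first Cartesian coordinate which is arbitrarily close to $1$ on the complex disc $|\cdot-4|\le1$ and to $0$ on $|\cdot|\le5/2$. Round the coefficients of $EJ$ to rational numbers, and put

$$f=\nabla p+W\cdot EJ.$$

Then $f$ is as close as we wish to $F$ on the complex ball of radius $1-\epsilon$, and to $\nabla p$ in $C^3$ on the real disc $r\le2$.

*The value of $\alpha$.* We may assume that $\|f-F\|\le\epsilon$ on that ball. On a Euclidean space, a symmetric multilinear map attains its norm on the diagonal [2]. So at real points with $\|(t,y)\|\le\epsilon$, Cauchy's estimate gives

$$\|D^j(f-F)\|/j!\le\epsilon(1-2\epsilon)^{-j}\qquad(j\ge0).$$

At these points $F=(\beta,0)+O(\epsilon)$ and $DF=\mathrm{diag}(-1,1)+O(\epsilon)$, while $\|D^jF\|/j!\le(1-\epsilon)^{-j-1}+\epsilon$ for $j\ge2$. Hence $\alpha(f,\cdot)\le\beta+O(\epsilon)<a$ there, if $\epsilon$ was chosen small.

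*The reduction.* The difference $f-\nabla p$ vanishes with its first two derivatives on the circles and the axes, and in particular at $0$. Therefore $z\mapsto-\mathcal N_f(z)$ and $z\mapsto\mathcal N_f(-z)$ are both simulators. As before, the disc $r\le1-1/\nu$ lies in the basin of $0$. For a Newton sequence $x_k$ of $f$, the points $(-1)^kx_k$ are obtained by applying these two simulators alternately.

By Lemma 1, a Newton sequence starting in $S_n$ converges to $0$ if $n\in\mathcal H$. If $n\notin\mathcal H$, it alternates between the union of the boxes and its reflection in the origin. These are disjoint compact sets, so it does not converge.

Let $\Omega$ be a small open disc with rational centre and radius, containing $x^*$ and contained in $\|(t,y)\|\le\epsilon$, such that $\mathcal N_F^{K+1}$ is a diffeomorphism near its closure. For $f$ close enough to $F$, the map $\mathcal N_f^{K+1}$ is defined on $\Omega$, and its image contains a neighbourhood of $z_\infty$. So for all large $n$, the points of $\Omega$ that it sends into the interior of $S_n$ form a nonempty open set. A rational point of this set can be found by exhaustive search, and its Newton sequence converges if and only if $n\in\mathcal H$. An algorithm as in the statement would therefore decide $\mathcal H$. $\square$

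Theorem 4 also limits what can be computed about the points that do converge.

**Theorem 6.** *Let $p$ be the polynomial of Theorem 4, and let $\mathcal B$ be the set of points from which Newton's method for $\nabla p=0$ converges.*

*(a) No computable function of the rational point $x_0$ bounds, for all rational $x_0\in\mathcal B$, the first index $k$ with $\alpha(\nabla p,x_k)\le\alpha_0$.*

*(b) The probability of convergence from a uniformly distributed point of $[-2,2]^2$ is not a computable real number.*

**Proof.** (a) Such an index exists if and only if $x_0\in\mathcal B$. This follows from Theorem 1 and from the fact that $\alpha(\nabla p,x)\to0$ as $x\to0$. The inequality $\alpha\le\alpha_0$ is semialgebraic, hence decidable at rational points. A computable bound would thus decide whether $z_n\in\mathcal B$.

(b) The set $\mathcal B$ is the union of the open semialgebraic sets $\mathcal N_{\nabla p}^{-k}(\{r<1/2\})$. So we can enumerate open rational squares that exhaust $\mathcal B\cap(-2,2)^2$. Suppose that the area of this set is computable. Given $n$, enumerate squares until the uncovered part of the set has area less than that of $S_n$. The square $S_n$ is either contained in $\mathcal B$ or disjoint from it. Hence $n\in\mathcal H$ if and only if one of the listed squares meets $S_n$. This would decide $\mathcal H$. $\square$

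The constructions above do not settle the case of one variable, nor whether Theorem 3 holds in the Euclidean norm.
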